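# Rayleigh quotient iteration, uniform cubic convergence, and taut manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a symmetric matrix, one step of the Rayleigh quotient iteration (RQI) turns an error $e$ into an error of order $\kappa e^3$, where $\kappa$ is the condition number. We determine when this is possible in constrained optimization. For a linear family of analytic costs on a compact manifold, under two mild hypotheses, there are two cases. If every cost is Morse–Bott, an explicit RQI achieves $\kappa e^3$ uniformly in the data. Otherwise no iteration of any kind improves the exponent in the Chebyshev bound $\kappa^2e^3$. For the nearest point problem, the first case occurs exactly when the feasible set is *taut*, a condition on its Betti numbers. The proof rests on a Morse lemma whose charts do not degenerate with the Hessian. As an application, a real continuation method finds all solutions in a finite mean number of steps. We also construct cubic RQIs on flag manifolds, and show that the Chebyshev exponent is optimal for tensor eigenpairs.

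## 1. Introduction

Many computations ask for the critical points of a cost $f$ on a fixed feasible set $\mathcal M$, where $f$ ranges over a vector space $\mathcal W$ of data. We keep four examples in mind.

*a) The symmetric eigenvector problem.* Here $\mathcal M$ is the unit sphere and $f(x)=x^{\mathsf T}Ax$.

*b) The nearest point problem.* Here $\mathcal M\subset\mathbb R^N$ and $f(y)=\frac12|y-a|^2$, so $\mathcal W$ is spanned by $|y|^2$ and the affine functions. This includes the Procrustes problem, invariant subspace computation and approximation by a matrix with prescribed spectrum.

*c) The eigenvector problem with a constant term.* Here $f(x)=x^{\mathsf T}Ax-2b^{\mathsf T}x$ on the sphere.

*d) The symmetric tensor eigenpair problem.* Here $f$ is a form of degree $m\ge3$ on the sphere.

The cubic convergence of the RQI in a) is classical [15]. Its explanation by a vanishing third derivative appears in [9, 16], and there is a version for subspaces [1]. Nguyen [12] defined an RQI for general constrained equations and showed that it is cubic when a Chebyshev term, which involves the retraction, vanishes at the solution.

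That criterion concerns one problem and one retraction. For a single problem it can always be met by bending the retraction until it absorbs the Chebyshev term, but the bending may be as large as the condition number. In a) no such price is paid. Our goal is to find all families with this property.

### 1.1. Generalized RQI: uniform cubic convergence

Let $\mathcal M$ be a compact connected real analytic manifold of dimension $n\ge1$, without boundary. Let $\mathcal W$ be a finite-dimensional space of analytic functions on $\mathcal M$, containing the constants and equipped with a Euclidean norm. We call the family *admissible* if

- **(A1)** some members of $\mathcal W$ are the components of an immersion $\iota:\mathcal M\to\mathbb R^N$;
- **(A2)** every point of $\mathcal M$ is a nondegenerate local minimizer of some member of $\mathcal W$.

The four examples are admissible. We fix $\iota$, taking the inclusion in b), and use the induced metric and distance $d$. Let $P_x$ be the orthogonal projection onto the tangent space $T_x$. The *orthographic retraction* $\phi_x$ is the local inverse of $y\mapsto P_x(\iota(y)-\iota(x))$, see [2]. Write
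$$f(\phi_x(u))=f(x)+\langle g,u\rangle+\tfrac12\langle Hu,u\rangle+\tfrac16C(u,u,u)+O(|u|^4).$$

A *solution* is a point with $g=0$. It is *nondegenerate* if $H$ is invertible. With $f$ scaled so that $\|f\|\le1$, its condition number is $\kappa=\max(1,\|H^{-1}\|)$; compare [6]. A solution is a *fold* if $\ker H$ is a line $\mathbb Rv$ and $C(v,v,v)\ne0$. This notion does not depend on the chart. A cost is *Morse–Bott* if its solutions form submanifolds with tangent spaces $\ker H$.

An *RQI* is specified by bilinear maps $E,R:T_x\times T_x\to T_x$, with $R$ symmetric. Its step $x\mapsto x_+$ is
$$\langle H\eta,v\rangle+\langle g,E(\eta,v)\rangle=-\langle g,v\rangle\quad(v\in T_x),\qquad x_+=\phi_x\big(\eta+\tfrac12R(\eta,\eta)\big).\tag{1.1}$$
This covers the iterations of [12] for constrained optimization. Indeed, every retraction has the displayed form up to $O(|\eta|^3)$, and a change of the left inverse defining the Rayleigh quotient changes the Hessian by a term linear in $g$. The RQI is *cubic* at $x_*$ if $d(x_+,x_*)=O(d(x,x_*)^3)$.

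> **Algorithm 1** (one step of the RQI with least curved retraction).
>
> 1. Compute $g,H,C$ at $x$, in an orthonormal basis with $H=\operatorname{diag}(\mu_i)$.
> 2. Define $\Gamma(u,v)^i=\sum_{j,k}\Gamma^i_{jk}u_jv_k$ by
> $$\Gamma^i_{jk}=-\frac{\mu_i\,C_{ijk}}{\mu_i^2+\mu_j^2+\mu_k^2},\tag{1.2}$$
> with value $0$ if the denominator vanishes.
> 3. Apply (1.1) with $E=R=\Gamma$.

In the theorem below, $f$ ranges over the unit ball of $\mathcal W$, $x_*$ ranges over its nondegenerate solutions, and $e=d(x,x_*)$. The constants $K,c>0$ must be independent of $f$, $x_*$ and $x$.

**Theorem 1.1.** *For an admissible family, the following are equivalent.*

1. *For each $(f,x_*)$, some RQI with $E,R$ smooth near $x_*$, and $\|E\|,\|R\|\le K$ at $x_*$, is cubic at $x_*$.*
2. *Whenever $\kappa e^2\le c$, Algorithm 1 is well defined and $d(x_+,x_*)\le K\kappa e^3$.*
3. *There are $\theta\in[0,2)$ and a map $\Phi:\mathcal W\times\mathcal M\to\mathcal M$, otherwise arbitrary, with $d(\Phi(f,x),x_*)\le K\kappa^\theta e^3$ whenever $\kappa^\theta e^2\le c$.*
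4. *Every other solution of $f$ is at distance at least $c$ from $x_*$.*
5. *No member of $\mathcal W$ has a fold.*
6. *Every member of $\mathcal W$ is Morse–Bott.*

The Chebyshev iteration satisfies the estimate in (3) with $\theta=2$ for every family (Corollary 4.1). So either it has the best possible exponent, or an RQI lowers the exponent to $1$. Condition (4) generalizes the orthogonality of eigenvectors.

### 1.2. Geometric interpretation

A compact connected submanifold of $\mathbb R^N$ is *taut* if every squared distance function that is Morse has exactly $\sum_i\dim H_i(\mathcal M;\mathbb Z_2)$ critical points, the least number the Morse inequalities allow. Spheres, tori of revolution, Stiefel manifolds and flag manifolds are taut [5, 7].

**Theorem 1.2.** *Let $\mathcal M\subset\mathbb R^N$ be a compact connected $C^\infty$ submanifold. For the nearest point problem, each of (1)–(4) holds if and only if $\mathcal M$ is taut.*

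The geometric side of this statement is known. Ozawa [14] proved that distance functions on a taut submanifold are Morse–Bott, and Wiesendorf [17] proved the converse. Taut submanifolds are analytic [8, 18]. For distance functions, the equivalence of (5) and (6) is contained in Wiesendorf's recent theorem that compact embedded Dupin submanifolds are taut [18].

The Morse–Bott property concerns one function at a time and gives no estimate as the Hessian degenerates. The new ingredient here is the uniform Morse lemma, Theorem 3.4, which leads to the equivalence with (1)–(4).

### 1.3. Continuation and fixed retractions

The paper [12] asks for a homotopy continuation method based on RQIs. For the families of Theorem 1.1, we give one that works over the reals, finds all solutions, and takes $O(1+\int\kappa^{3/2})$ steps per path (Theorem 5.2). This integral has finite mean. The usual bound for a Newton corrector involves $\int\kappa^2$, see [3], whose mean is infinite already for real symmetric $2\times2$ matrices.

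The retraction in Algorithm 1 depends on the data. In Section 6 we give a fixed retraction that works for all flag and Stiefel manifolds. We also exhibit a taut manifold on which no fixed retraction works, so the dependence cannot be removed in general.

### 1.4. Notations and outline

The letters $K,c$ denote positive constants that depend only on the family and on the order of the method. They may change from line to line. By compactness, the maps $\phi_x$ are defined on balls of a common radius and have uniformly bounded derivatives. They are analytic in $(x,u)$.

By (A1), *adding an affine function of $u$ to $f\circ\phi_x$ gives the pullback of another member of $\mathcal W$.* We use this repeatedly.

Section 2 analyzes one step, and Section 3 contains the uniform Morse lemma. Theorems 1.1 and 1.2 are proved in Section 4. Sections 5–7 treat continuation, fixed retractions and examples. The longer proofs are in the appendix.

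## 2. Retractions and the Chebyshev term

We first put the criterion of [12] in the form we need, including its necessity.

**Lemma 2.1.** *Let $x_*$ be a nondegenerate solution and let $E,R$ be smooth near $x_*$. If the RQI is cubic at $x_*$, then at $x_*$ the map $\Gamma(u,u)=\frac13(2E(u,u)+R(u,u))$ satisfies*
$$C(u,u,u)+3\langle Hu,\Gamma(u,u)\rangle=0\quad\text{for all }u.\tag{2.1}$$
*Conversely, if a symmetric bilinear $\Gamma$ satisfies (2.1) and $E=R=\Gamma$ at $x_*$, then the RQI is cubic at $x_*$.*

*Proof.* Write $x_*=\phi_x(u)$. Then $g=-Hu-\frac12C(u,u,\cdot)+O(|u|^3)$ and $\eta=u+O(|u|^2)$. Substituting in (1.1), for unit vectors $v$,
$$2\big\langle H\big(\eta+\tfrac12R(\eta,\eta)-u\big),v\big\rangle=C(u,u,v)+2\langle Hu,E(u,v)\rangle+\langle Hv,R(u,u)\rangle+O(|u|^3).$$
The RQI is therefore cubic exactly when the three terms on the right sum to zero at $x_*$ for all $u,v$. Taking $v=u$ gives (2.1). Differentiating (2.1) in the direction $v$ gives the converse. ∎

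Equation (2.1) says that $f(\phi_x(u+\frac12\Gamma(u,u)))$ has no cubic Taylor term. This interpretation holds whether or not $g=0$.

**Lemma 2.2.** *If (2.1) has a solution, then (1.2) is the solution of least Frobenius norm.*

*Proof.* By polarization, (2.1) reads
$$C_{ijk}+\mu_i\Gamma^i_{jk}+\mu_j\Gamma^j_{ki}+\mu_k\Gamma^k_{ij}=0.$$
Solvability forces $C_{ijk}=0$ when $\mu_i=\mu_j=\mu_k=0$, so (1.2) is a solution. For the other triples, Cauchy–Schwarz shows that any solution has
$$(\Gamma^i_{jk})^2+(\Gamma^j_{ki})^2+(\Gamma^k_{ij})^2\ge \frac{C_{ijk}^2}{\mu_i^2+\mu_j^2+\mu_k^2},$$
with equality for (1.2). Sum over all triples. ∎

The next estimate needs bounded retractions but, as in [11], no continuity in the base point.

**Lemma 2.3.** *Fix $k\ge3$ and $B>0$. Let $p(u)=u+O(|u|^2)$ be a polynomial map of $T_x$ of degree at most $k$, with coefficients bounded by $B$. Put $\psi=\phi_x\circ p$ and $F=f\circ\psi$, where $\|f\|\le1$. Assume the Taylor terms of $F$ of degrees $3,\dots,k$ vanish at $0$.*

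*There are $K,c$, depending also on $B$, such that if $x_*$ is a nondegenerate solution with $\kappa e^{k-1}\le c$, then*
$$\tfrac12\kappa\le\max(1,\|F''(0)^{-1}\|)\le2\kappa,\qquad d\big(\psi(-F''(0)^{-1}\nabla F(0)),x_*\big)\le K\kappa e^k.$$

*Proof.* Since $\kappa\ge1$, the error $e$ is small with $c$. Hence $x_*=\psi(u_*)$ with $|u_*|\le2e$, and $\psi'(u_*)$ changes lengths by a factor $1+O(e)$. With uniform constants,
$$0=\nabla F(u_*)=\nabla F(0)+F''(0)u_*+O(e^k),\qquad F''(u_*)=F''(0)+O(e^{k-1}).$$
The matrix $F''(u_*)$ is the pullback by $\psi'(u_*)$ of the Hessian at $x_*$. The second relation and a Neumann series give the first assertion. The first relation then gives $-F''(0)^{-1}\nabla F(0)=u_*+O(\kappa e^k)$. ∎

## 3. Folds and a uniform Morse lemma

We need three lemmas. The first says that folds are stable and produce close pairs of solutions.

**Lemma 3.1.** *Let a smooth function $F$ on an open subset of $\mathbb R^n$ have a fold at $u_0$, with unit kernel vector $v$. Let $\ell$ be smooth with $\ell'(u_0)v\ne0$.*

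*1) If $F_\nu\to F$ and $\ell_\nu\to\ell$ in $C^3$ near $u_0$, there are $s_\nu\to0$ such that $F_\nu+s_\nu\ell_\nu$ has a fold near $u_0$ for large $\nu$.*

*2) For small $t>0$, some $F+s\ell$ with $s=O(t^2)$ has two nondegenerate critical points near $u_0$. They are at distance $2t+O(t^2)$, and their inverse Hessians are $O(1/t)$.*

*Proof.* Consider the map $(u,s)\mapsto(\nabla(F+s\ell),\det(F+s\ell)'')$. Its derivative at $(u_0,0)$ is
$$(\dot u,\dot s)\mapsto\big(H\dot u+\dot s\nabla\ell,\ \alpha\,C(v,v,\dot u)+\beta\dot s\big),$$
where $\alpha\ne0$ is the product of the nonzero eigenvalues of $H$. Suppose this vanishes. Pairing the first component with $v$ gives $\dot s=0$, so $\dot u\in\mathbb Rv$. The second component then gives $\dot u=0$. Thus the zero $(u_0,0)$ is regular and persists under $C^1$ perturbation of the map. At the perturbed zero, the kernel is still a line on which the third derivative is nonzero. This proves 1).

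The equation $\nabla(F+s\ell)=0$ defines a smooth curve $(u(t),s(t))$ with $\dot u(0)=v$ and $\dot s(0)=0$. Differentiating twice and pairing with $v$ gives $C(v,v,v)+\ddot s(0)\,\ell'(u_0)v=0$, so $\ddot s(0)\ne0$. Hence $s(t')=s(t)$ for some $t'=-t+O(t^2)$. Along the curve, the determinant is $\alpha C(v,v,v)t+O(t^2)$. This proves 2). ∎

**Lemma 3.2.** *Let $p\ne0$ be a real homogeneous polynomial of degree $m\ge3$, and let $Q$ be a positive definite quadratic form. Then $p+\sigma Q+\ell$ has a fold for some $\sigma\in\mathbb R$ and some linear form $\ell$.*

*Proof.* We may assume that $Q=\frac12|z|^2$ and, replacing $p$ by $-p$ if necessary, that the maximum $p(v)$ of $p$ on the unit sphere is positive. The optimality conditions and Euler's identity give
$$\nabla p(v)=mp(v)v,\qquad p''(v)v=m(m-1)p(v)v,\qquad p''(v)\le mp(v)I\ \text{ on }v^\perp.$$
So $m(m-1)p(v)$ is a simple eigenvalue of $p''(v)$. Let $\sigma$ be its negative, and choose $\ell$ to make the point $v$ critical. The kernel of the Hessian is $\mathbb Rv$, and the third derivative along it is $m(m-1)(m-2)p(v)\ne0$. ∎

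Call $G_\nu$ an *analytic sequence* if $G_\nu(z)=G(b_\nu,z)$, where $b_\nu\to b_\infty$ in a Euclidean space and $G$ is real analytic near $(b_\infty,0)$. Put $G_\infty=G(b_\infty,\cdot)$. We freely discard finitely many terms. The $G_\nu$ are then holomorphic and uniformly bounded on a common complex ball, and converge uniformly there.

The third lemma uses the ideal of Taylor coefficients, a device that goes back to Bautin [4].

**Lemma 3.3.** *Let $G_\nu$ be an analytic sequence of functions, none identically zero. Along a subsequence, $G_\nu=\tau_\nu\tilde G_\nu$, where the $\tau_\nu>0$ are bounded and $\tilde G_\nu$ is an analytic sequence with $\tilde G_\infty\not\equiv0$.*

*Proof.* Write $G=\sum_\alpha g_\alpha(b)z^\alpha$. The ring of analytic germs at $b_\infty$ is Noetherian, so finitely many coefficients $g_{\alpha_1},\dots,g_{\alpha_r}$ generate the ideal of all of them. Let $J$ be the ideal they generate among germs in $(b,z)$. Then $G\in J+(z)^k$ for every $k$, so $G\in J$ by Krull's intersection theorem. Write
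$$G(b,z)=\sum_{i=1}^rg_{\alpha_i}(b)\,G^i(b,z).$$
The vector $(g_{\alpha_i}(b_\nu))_i$ is therefore nonzero. Write it as $\tau_\nu\omega_\nu$ with $\tau_\nu>0$ and $|\omega_\nu|=1$, and pass to a subsequence with $\omega_\nu\to\omega_\infty$.

Then $\tilde G_\nu=\sum_i\omega_{\nu,i}G^i(b_\nu,\cdot)$ is an analytic sequence with parameter $(b_\nu,\omega_\nu)$, and $G_\nu=\tau_\nu\tilde G_\nu$. Its coefficient of $z^{\alpha_i}$ is $\omega_{\nu,i}$. The corresponding coefficients of $\tilde G_\infty$ form the unit vector $\omega_\infty$. ∎

In the usual Morse lemma, the chart may shrink as the Hessian approaches a singular matrix. In the absence of folds it need not.

**Theorem 3.4** (Uniform Morse lemma). *Suppose an admissible family has no folds. Then there are $\rho,K>0$ with the following property. For every $f\in\mathcal W$ and every solution $x$, degenerate or not, there is an analytic map $\Psi(u)=u+O(|u|^2)$ on the ball $|u|<\rho$ of $T_x$ such that*
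$$f(\phi_x(\Psi(u)))=f(x)+\tfrac12\langle Hu,u\rangle.$$
*Moreover, $\Psi$ extends holomorphically to the complex ball of radius $\rho$, where $|\Psi|\le K$.*

The proof is in Appendix A.1. By Cauchy's estimates, after decreasing $\rho$, the *Morse charts* $\phi_x\circ\Psi$ are diffeomorphisms with uniformly bounded derivatives of each order. Their images contain balls of a fixed radius.

## 4. Rayleigh quotient iterations and the condition number

*Proof of Theorem 1.1.* Assume (5). In a Morse chart the solutions form the subspace $\ker H$. This gives (4) and (6).

At any solution, $\Gamma=\Psi''(0)$ solves (2.1) and is uniformly bounded. Extending it smoothly and applying Lemma 2.1 gives (1).

Now let $x$ be any point. Subtracting $\langle g,u\rangle$ produces a member of $\mathcal W$ that has $x$ as a solution, with the same $H$ and $C$. Thus (2.1) has a uniformly bounded solution at every point and for every $f$. By Lemma 2.2, formula (1.2) is such a solution. The step of Algorithm 1 is the Newton step for $f(\phi_x(u+\frac12\Gamma(u,u)))$. Lemma 2.3 with $k=3$ gives (2), and (2) gives (3) with $\theta=1$.

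Conversely, let $f$ have a fold at $x$, with unit kernel vector $v$. We may assume $\|f\|\le\frac12$. We show that each of the other conditions fails.

*Condition (1).* By (A2), choose $q\in\mathcal W$ with a nondegenerate minimum at $x$. For small $\sigma\ne0$, the point $x$ is a nondegenerate solution of $f+\sigma q$. If (1) held, Lemma 2.1 would give $|C_\sigma(v,v,v)|\le K|H_\sigma v|$ for the derivatives of this cost. Letting $\sigma\to0$ gives $C(v,v,v)=0$, a contradiction.

*Condition (6).* If $f$ were Morse–Bott, it would be constant on a curve with tangent $v$. But since $g=0$ and $Hv=0$, its third derivative along any such curve is $C(v,v,v)\ne0$.

*Conditions (2)–(4).* By Lemma 3.1, for small $t>0$ some $f_t$ in the unit ball has distinct nondegenerate solutions $x_t,x_t'$. They are at distance $e=O(t)$, and $\kappa=O(1/t)$. So (4) fails. If (3) held, taking $x=x_*=x_t'$ would give $\Phi(f_t,x_t')=x_t'$. Since $\kappa^\theta e^2=O(t^{2-\theta})\to0$, we could also take $x=x_t'$ and $x_*=x_t$. This gives $e\le K\kappa^\theta e^3$, which is false for small $t$. So (3) fails, and hence so does (2). ∎

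The second half of this proof did not use analyticity.

*Proof of Theorem 1.2.* We use [18, Theorem A and Corollary 1.1], which show that the following are equivalent for $\mathcal M$:

- $\mathcal M$ is taut;
- all squared distance functions are Morse–Bott;
- the *Dupin condition* $d\lambda(v^h)=0$ holds on the open subset of the unit normal bundle where the number of distinct principal curvatures is locally constant.

Here $\lambda$ is a principal curvature, $v$ is a principal vector for it, and $v^h$ is the horizontal lift of $v$. The Dupin condition is automatic for multiple principal curvatures. By the same theorem, these conditions imply that $\mathcal M$ is analytic.

Suppose $\mathcal M$ is taut, so the family is admissible. If some $f\in\mathcal W$ had a fold, then by Lemma 3.1 so would $f+\epsilon|y|^2+s\ell$, for all small $\epsilon$, a linear $\ell$ and suitable $s$. We can choose $\epsilon$ so that the coefficient of $|y|^2$ is nonzero. A squared distance function would then have a fold, which is impossible for a Morse–Bott function. So (5) holds and Theorem 1.1 applies.

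Suppose $\mathcal M$ is not taut. At some unit normal $\xi$ at a point $x$, a simple principal curvature has $d\lambda(v^h)\ne0$, with $|v|=1$. After a small displacement, $\lambda\ne0$ as well. For $f=\frac12|y-x-\xi/\lambda|^2$ we have
$$H=I-A_\xi/\lambda,\qquad C(v,v,v)=-d\lambda(v^h)/\lambda,$$
where $A_\xi$ is the shape operator. This is a fold, so (1)–(4) fail. ∎

The alternative persists at higher orders.

**Corollary 4.1.** *Let the family be admissible and let $k\ge3$.*

*1) Without folds, an iteration using only the $k$-jet of $f$ at $x$ has error at most $K\kappa e^k$ whenever $\kappa e^{k-1}\le c$.*

*2) With a fold, there is no $\theta\in[0,k-1)$ for which some map has error at most $K\kappa^\theta e^k$ whenever $\kappa^\theta e^{k-1}\le c$.*

*3) In either case, the Chebyshev iteration has error at most $K\kappa^2e^3$ whenever $\kappa e\le c$.*

*Proof.* For 1), among the polynomial maps $p$ satisfying the vanishing condition of Lemma 2.3, choose one of least norm and take the Newton step. It suffices to find one bounded candidate when $e$ is small. Let $\psi$ be a Morse chart at $x_*$, and write $x=\psi(u_0)$. The map
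$$u\mapsto\phi_x^{-1}\big(\psi(u_0+\psi'(u_0)^{-1}u)\big)$$
is tangent to the identity, has bounded derivatives, and turns $f\circ\phi_x$ into a polynomial of degree two. Its Taylor polynomial of degree $k$ is such a candidate.

Part 2) follows from the pair $x_t,x_t'$ exactly as above.

For 3), we have $\|H^{-1}\|\le2\kappa$ at $x$. Write $x_*=\phi_x(u_*)$ and $\eta=-H^{-1}g$. Then
$$u_*=\eta-\tfrac12H^{-1}C(u_*,u_*,\cdot)+O(\kappa e^3).$$
In particular $u_*-\eta=O(\kappa e^2)$. So the Chebyshev increment $\eta-\frac12H^{-1}C(\eta,\eta,\cdot)$ equals $u_*+O(\kappa^2e^3)$. ∎

## 5. Homotopy continuation with a Rayleigh quotient corrector

In this section the family is admissible and has no folds.

**Lemma 5.1.** *There are $c_1,K_1>0$ with the following property. Let $f,\tilde f$ lie in the unit ball, let $x_*$ be a nondegenerate solution of $f$, and suppose $\delta=\|\tilde f-f\|\le c_1/\kappa$. Then $x_*$ continues along the segment from $f$ to $\tilde f$. The continued solutions stay within $K_1\kappa\delta$ of $x_*$, and their condition numbers lie in $[\kappa/2,2\kappa]$.*

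*Proof.* In a Morse chart for $(f,x_*)$, a cost on the segment is a constant plus $\frac12\langle Hu,u\rangle+h(u)$, with $\|h\|_{C^2}\le K\delta$. For small $c_1$, the map $u\mapsto-H^{-1}\nabla h(u)$ is a contraction of the ball of radius $K\kappa\delta$. Its fixed point depends continuously on $h$. At that point the Hessian is $H+O(\delta)$, and the chart changes lengths by a factor $1+O(c_1)$. ∎

Fix a Morse function $f_0$ in the unit ball whose solutions are known. Given $f_1$ in the unit ball, put $f_s=(1-s)f_0+sf_1$.

> **Algorithm 2** (continuation). Start with $s_0=0$ and a solution $x_0$ of $f_0$. While $s_i<1$:
>
> 1. Let $A_i$ be the matrix of the linear system of Algorithm 1 for $f_{s_i}$ at $x_i$, and put $\hat\kappa_i=\max(1,\|A_i^{-1}\|)$.
> 2. Set $s_{i+1}=\min(1,s_i+\epsilon\hat\kappa_i^{-3/2})$.
> 3. Obtain $x_{i+1}$ from $x_i$ by one step of Algorithm 1 for $f_{s_{i+1}}$.

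**Theorem 5.2.** *Let $\epsilon>0$ be small enough, depending only on the family. For almost every $f_1$, continuation gives a bijection from the solutions of $f_0$ to those of $f_1$. Algorithm 2 follows each path in at most*
$$1+\frac8\epsilon\int_0^1\kappa(s)^{3/2}\,ds$$
*steps, and ends at a point from which Algorithm 1 converges cubically to the end of the path. If $f_1$ is uniform in the unit ball, the total number of steps over all paths has finite mean.*

*Proof.* Let $S(f)=\sum\kappa^{3/2}$, summed over the nondegenerate solutions of $f$. Appendix A.2 shows that $S$ is integrable on the unit ball and that almost every $f$ is Morse.

Since $f_0$ is Morse, $S(f_s)$ is uniformly bounded for $s\le\bar s$, for some $\bar s>0$. For $s\ge\bar s$, the random cost $f_s$ has uniformly bounded density. Hence $\int_0^1S(f_s)\,ds$ has finite mean.

Take a Morse $f_1$ for which this integral is finite. Suppose a branch of nondegenerate solutions could not be continued to a parameter $s_*$, in either direction. Lemma 5.1 would give $\kappa(s)\ge c_1/(2|s-s_*|)$ along it, and the integral would diverge. So every branch extends over $[0,1]$, which gives the bijection.

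Let $x(s)$ be a branch, and put $\kappa_i=\kappa(s_i)$ and $e_i=d(x_i,x(s_i))$. We prove $\kappa_i^{1/2}e_i\le\epsilon$ by induction. Lemma 2.3 gives $\kappa_i/2\le\hat\kappa_i\le2\kappa_i$, so
$$\|f_{s_{i+1}}-f_{s_i}\|\le6\epsilon\kappa_i^{-3/2}.$$
By Lemma 5.1, $\kappa_{i+1}^{1/2}\,d(x_i,x(s_{i+1}))\le K_2\epsilon$, where $K_2=\sqrt2(1+6K_1)$. Theorem 1.1(2) now gives
$$\kappa_{i+1}^{1/2}e_{i+1}\le K(K_2\epsilon)^3\le\epsilon$$
for small $\epsilon$. At $s=1$, the same theorem gives cubic convergence.

Finally, $\kappa(s)\ge\hat\kappa_i/4$ on $[s_i,s_{i+1}]$. So every step except the last contributes at least $\epsilon/8$ to $\int\kappa^{3/2}$. ∎

## 6. Cubic convergence with a fixed retraction

We return to the nearest point problem. Call an RQI *fixed* if $E$ and $R$ are smooth on $\mathcal M$ and independent of $f$. Call it *always cubic* if it is cubic at every nondegenerate solution of every $f\in\mathcal W$.

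In terms of the second fundamental form,
$$\phi_x(u)=x+u+\tfrac12\mathrm{II}(u,u)+\tfrac16(\nabla\mathrm{II})(u,u,u)+O(|u|^4).$$
The costs that are critical at $x$ are spanned by the constants, $|y-x|^2$ and the linear forms normal to $T_x$. The nondegenerate ones are dense among them. By Lemma 2.1, a fixed, always cubic RQI exists if and only if some smooth $\Gamma$ satisfies
$$\langle u,\Gamma(u,u)\rangle=0,\qquad(\nabla\mathrm{II})(u,u,u)+3\,\mathrm{II}(u,\Gamma(u,u))=0.\tag{6.1}$$

In particular, the projected Hessian method $E=R=0$ is always cubic exactly when $\nabla\mathrm{II}=0$. By Ferus [10], the compact submanifolds with this property are the standard embeddings of symmetric R-spaces, such as spheres, Grassmannians and rotation groups.

More manifolds are reached with $\Gamma\ne0$. Let $\mathfrak k\oplus\mathfrak p$ be a Cartan decomposition of a real semisimple Lie algebra, with Killing form $\langle\cdot,\cdot\rangle$. Let $\mathcal M\subset\mathfrak p$ be an orbit of the group $\exp(\operatorname{ad}\mathfrak k)$. For $u\in T_x$, let $\Omega_u\in\mathfrak k$ be the solution of $[\Omega_u,x]=u$ orthogonal to the stabilizer $\mathfrak k_x$. The geometric input below is the canonical connection of Olmos and Sánchez [13].

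**Proposition 6.1.** *On such an orbit, the fixed RQI with $E=R=\Gamma$ and $\Gamma(u,u)=\frac23P_x[\Omega_u,u]$ is always cubic.*

*Proof.* The orbit lies in a sphere, so it suffices to treat $f=\langle\xi,\cdot\rangle$ with $\xi$ normal at $x$. The normal space is the centralizer of $x$ in $\mathfrak p$.

For tangent $w$, we have $\langle\xi,[\Omega_u,w]\rangle=\langle Hu,w\rangle$, because $y\mapsto[\Omega_u,y]$ is a tangent field extending $u$. For normal $w$, we have $\langle\xi,[\Omega_u,w]\rangle=\langle\Omega_u,[w,\xi]\rangle=0$, because $[w,\xi]\in\mathfrak k_x$.

Put $w=P_x[\Omega_u,u]$ and $z=-w/3$, and consider $\gamma(t)=\exp(\operatorname{ad}(t\Omega_u+\frac12t^2\Omega_z))x$. The coefficient of $t^3$ in $f\circ\gamma$ is
$$\big\langle\xi,\tfrac14[\Omega_u,z]+\tfrac14[\Omega_z,u]+\tfrac16[\Omega_u,[\Omega_u,u]]\big\rangle=\big\langle Hu,\tfrac12z+\tfrac16w\big\rangle=0.$$
Since $P_x(\gamma(t)-x)=tu+\frac12t^2\,\Gamma(u,u)+O(t^3)$, this is (2.1). ∎

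A fixed, always cubic RQI forces tautness, by Theorem 1.2. The converse is false, as we prove in Appendix A.3.

**Proposition 6.2.** *There is a taut embedding of $S^1\times S^1\times S^7$ in $\mathbb R^{16}$ on which no fixed RQI is always cubic.*

## 7. Applications

### 7.1. Tensor eigenpairs

Let $m\ge3$. On a sphere of dimension at least one, consider
$$f=x_1^{m-3}x_2^3+x_1^{m-2}\sum_{j\ge3}x_j^2.$$
In the coordinates $x_2,x_3,\dots$ near $(1,0,\dots,0)$, it equals $x_2^3+\sum_{j\ge3}x_j^2$ up to fourth-order terms. This is a fold. So no fixed choice of left inverse and retraction makes the RQI of [12] cubic for all symmetric tensors of order $m$. Moreover, no method improves the exponent of $\kappa$ in the Chebyshev iteration.

### 7.2. Eigenvector and eigenvector with a constant term

For a), take $\iota(x)=xx^{\mathsf T}$. Then $\nabla\mathrm{II}=0$, so $C=0$ and $\Gamma=0$. Algorithm 1 is the classical RQI, up to a third-order change in the retraction.

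For c), the cost $x_1x_2-x_2+\sum_{j\ge3}x_j^2$ has a fold at $(1,0,\dots,0)$. The loss of cubic convergence noted in [12] therefore belongs to the problem, and no bounded change of retraction repairs it.

### 7.3. Matrices with prescribed spectrum

Proposition 6.1 covers symmetric or Hermitian matrices with prescribed eigenvalues. It also covers rectangular matrices with prescribed singular values, including Stiefel manifolds. In the symmetric case, at $x=\operatorname{diag}(d_i)$, the only nonzero entries of the correction are
$$\Gamma(u,u)_{ij}=\frac23\sum_{k:\ d_k\ne d_i,d_j}u_{ik}u_{kj}\Big(\frac1{d_k-d_i}+\frac1{d_k-d_j}\Big),\qquad d_i\ne d_j.$$
This gives cubic convergence for all costs $\operatorname{tr}(Ax)$. The denominators involve only the prescribed spectrum, and not the gaps of $A$. The correction vanishes on Grassmannians.

## 8. Concluding remarks

For admissible families, uniform cubic convergence is equivalent to the absence of folds. For nearest point problems it is equivalent to tautness.

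Our constants come from a compactness argument and are not explicit. Algorithm 1 uses third derivatives, and we do not claim that it is faster in practice. We have not classified the manifolds on which (6.1) is solvable, nor treated equations that are not gradients.

## Appendix A. Various proofs

### A.1. Proof of Theorem 3.4

Suppose the theorem is false. For each $\nu$, choose $f_\nu$ and a solution $x_\nu$ for which no $\Psi$ exists with $\rho=1/\nu$ and $K=\nu$. The statement is invariant under scaling of $f$, so we may assume $f_\nu\to f_\infty$ and $x_\nu\to x_\infty$. Identify nearby tangent spaces with $\mathbb R^n$ by an analytic orthonormal frame. Then
$$F_\nu=f_\nu\circ\phi_{x_\nu}-f_\nu(x_\nu)$$
is an analytic sequence.

Let $q\in\mathcal W$ have a nondegenerate minimum at $x_\infty$. Let $q_\nu$ be $q\circ\phi_{x_\nu}$ minus its Taylor polynomial of degree one, so that $q_\infty''(0)$ is positive definite. By hypothesis,
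$$\text{no function }F_\nu+\sigma q_\nu+\langle w,u\rangle\text{ has a fold.}\tag{A.1}$$

We pass to subsequences without further mention. For $j=0,1,\dots$ we construct representations
$$F_\nu(\Psi_\nu(y,z))=\sum_{i=1}^ja_{i,\nu}y_i^2+t_\nu G_\nu(z),\qquad(y,z)\in\mathbb R^j\times\mathbb R^{n-j},\tag{A.2}$$
with the following properties:

- $\Psi_\nu$ and $G_\nu$ are analytic sequences, and $G_\nu=O(|z|^2)$;
- $\Psi_\nu(0)=0$, and $\Psi_\infty'(0)$ is invertible;
- $t_\nu>0$, $a_{i,\nu}\ne0$, and the ratios $t_\nu/a_{i,\nu}$ are bounded.

For $j=0$, take $\Psi_\nu=\mathrm{id}$ and $t_\nu=1$.

Suppose that at some stage $G_\nu\equiv0$ for infinitely many $\nu$. This necessarily happens at $j=n$. The maps $\Psi_\nu\circ\Psi_\nu'(0)^{-1}$ then make $F_\nu$ quadratic. They are tangent to the identity and uniformly bounded on a common complex ball. This contradicts the choice of $(f_\nu,x_\nu)$.

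It remains to pass from $j$ to $j+1$ when no $G_\nu$ vanishes identically.

*Step 1: normalization.* Apply Lemma 3.3 and absorb $\tau_\nu$ into $t_\nu$. Since $\tau_\nu$ is bounded, the listed properties are preserved, and now $G_\infty\not\equiv0$. Let $p$ be the lowest homogeneous term of $G_\infty$, of degree $m\ge2$.

*Step 2: $m=2$.* Suppose $m\ge3$. Choose positive $\delta_\nu\to0$ so slowly that $\delta_\nu^{-m}\sup|G_\nu-G_\infty|\to0$, the supremum being over a common complex ball. Put
$$\Xi_\nu(y,z)=\Psi_\nu\Big(\big(\sqrt{t_\nu\delta_\nu^m/|a_{i,\nu}|}\;y_i\big)_{i\le j},\ \delta_\nu z\Big).$$
Since $m>2$, the factors multiplying the $y_i$ are $o(\delta_\nu)$. The linear map $Lz=\Psi_\infty'(0)(0,z)$ is injective, so $Q(z)=\frac12q_\infty''(0)(Lz,Lz)$ is positive definite. We have
$$\frac{F_\nu\circ\Xi_\nu}{t_\nu\delta_\nu^m}\to\sum_{i\le j}\pm y_i^2+p(z),\qquad\frac{\Xi_\nu}{\delta_\nu}\to Lz,\qquad\frac{q_\nu\circ\Xi_\nu}{\delta_\nu^2}\to Q(z).$$
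The convergence is locally uniform on $\mathbb C^n$, so it holds with all derivatives.

Every linear form in $z$ can be written $\langle w,Lz\rangle$. By Lemma 3.2, for some $\sigma$ and $w$ the function
$$\sum_{i\le j}\pm y_i^2+p(z)+\sigma Q(z)+\langle w,Lz\rangle$$
has a fold, with a kernel vector $(0,v)$. Apply Lemma 3.1 with $\ell_\nu=\langle Lv,\Xi_\nu\rangle/\delta_\nu$. For large $\nu$, the map $\Xi_\nu$ is a diffeomorphism near this fold. It follows that
$$F_\nu+t_\nu\delta_\nu^{m-2}\sigma q_\nu+t_\nu\delta_\nu^{m-1}\langle w+s_\nu Lv,u\rangle$$
has a fold, contradicting (A.1).

*Step 3: splitting off a square.* After a fixed linear change of $z=(z_1,z')$, we have $\partial_1^2G_\infty(0)\ne0$. Write $G_\nu=G(b_\nu,\cdot)$. Subtracting from each $G(b,\cdot)$ its Taylor polynomial of degree one leaves the sequence unchanged, so we may assume $G=O(|z|^2)$.

By the implicit function theorem, $\partial_1G=0$ has an analytic solution $z_1=\zeta(b,z')$, with $\zeta(b,0)=0$. Taylor's formula gives
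$$G(b,z)=(z_1-\zeta)^2\,U(b,z)+G(b,\zeta,z'),$$
where $U$ is analytic and $U(b_\infty,0)\ne0$. Replace the coordinate $z_1$ by $y_{j+1}=(z_1-\zeta)\sqrt{|U|}$. This change fixes the origin, and both it and its inverse are analytic in the coordinates and in $b$. We obtain (A.2) for $j+1$, with $a_{j+1,\nu}=\pm t_\nu$. ∎

### A.2. Integrability of $S$

By (A2), we can cover $\mathcal M$ by finitely many orthographic charts, each on a closed ball, on each of which some $q\in\mathcal W$ has Hessian at least $cI$. It suffices to count the solutions in one chart.

Write $f=\langle b,u\rangle+\sigma q+h$, where $h$ lies in a fixed complement of the span of $q$ and the coordinates. Solutions of $f$ correspond to preimages of $(b,\sigma,h)$ under
$$(u,\sigma,h)\mapsto\big(-\nabla(\sigma q+h)(u),\sigma,h\big).$$
The Jacobian of this map is $|\det A|$, where $A=(\sigma q+h)''(u)$. By Sard's theorem, almost every $f$ is Morse.

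Let $\mu_1\le\dots\le\mu_n$ be the eigenvalues of $A$, and put $\mu=\min_i|\mu_i|$. For $f$ in the unit ball, $(u,\sigma,h)$ lies in a bounded set, $\kappa\le K/\mu$ and $|\det A|\le K\mu$. By the area formula, the contribution of the chart to $\int S$ is at most
$$K\sum_i\int|\mu_i|^{-1/2}\,d\sigma\,du\,dh.$$
Each $\mu_i$ increases with $\sigma$ at rate at least $c$. So the inner integral is uniformly bounded. ∎

### A.3. Proof of Proposition 6.2

Let $\mathcal T$ be an embedded circular torus of revolution in the imaginary quaternions, passing through $0$ with tangent plane $\operatorname{span}(\mathbf i,\mathbf j)$. Put
$$\mathcal M=\Big\{\frac{(y_1,y_2,\theta y_1,\theta y_2)}{\sqrt{1+|\theta|^2}}:\ \theta\in\mathcal T,\ y\in S^7\subset\mathbb H^2\Big\}\subset S^{15}.$$
This is an embedded $\mathcal T\times S^7$, with total Betti number $8$.

*Tautness.* Since $\mathcal M$ lies in a sphere, it suffices to consider linear functions. They have the form $\langle a+\bar\theta b,y\rangle/\sqrt{1+|\theta|^2}$, with $a,b\in\mathbb H^2$. For generic $(a,b)$, the function is Morse and $a+\bar\theta b\ne0$ on $\mathcal T$. Its critical points have $y=\pm(a+\bar\theta b)/|a+\bar\theta b|$, with $\theta$ critical for the Morse function
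$$\frac{|a+\bar\theta b|^2}{1+|\theta|^2}.$$
This is an affine function on the stereographic image of $\mathcal T$ in $S^3$. That image is taut [7], so there are four such $\theta$, and eight critical points in all. The count is locally constant among Morse functions, so $\mathcal M$ is taut.

*No fixed RQI.* Near $x=(1,0,0,0)$ use the coordinates $\tau=\tau_1\mathbf i+\tau_2\mathbf j$, $\operatorname{Im}y_1$ and $w=y_2$, where
$$\theta=\tau+h(\tau)\mathbf k+O(|\tau|^3)$$
with $h$ a quadratic form. The torus has no umbilics, so $h$ is not a multiple of $|\tau|^2$.

The last quaternion coordinate on $\mathcal M$ equals $\tau w+h(\tau)\mathbf kw$ up to fourth-order terms. Its four real components are costs that are critical at $x$. If (6.1) had a solution, a single quadratic substitution would remove all their cubic terms. Write it as $\tau\mapsto\tau+\alpha$, $w\mapsto w+\beta$. Then
$$\alpha w+\tau\beta+h(\tau)\mathbf kw=0.$$
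Keep the terms quadratic in $\tau$ and linear in $w$, and set $w=1$. This gives
$$\alpha_0(\tau)+\tau\beta_0(\tau)+h(\tau)\mathbf k=0,$$
where $\alpha_0$ takes values in $\operatorname{span}(\mathbf i,\mathbf j)$ and $\beta_0$ is linear.

Let $\beta_1,\beta_2$ be the $\mathbf i,\mathbf j$ components of $\beta_0$. The real part gives $\tau_1\beta_1+\tau_2\beta_2=0$, so $(\beta_1,\beta_2)=r(-\tau_2,\tau_1)$ for a constant $r$. The $\mathbf k$ component then gives $h(\tau)=-r|\tau|^2$, a contradiction. ∎
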